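\documentclass[10pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}

\begin{document}

\title[The tail characterization of UMD]{A short proof of the tail characterization\\ of the UMD property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Bod\'o and Yaroslavtsev: given $p\in(0,\infty)$, a Banach space $V$ is UMD exactly when the maximal functions of all tangent conditionally symmetric $V$-valued processes $M$ and $N$ satisfy
\[
\P(N^*>t)\lesssim_{p,V} (s/t)^p+\P(M^*>s),\qquad s,t>0.
\]
Stopping once reduces this estimate to a moment inequality for bounded martingales, which we derive from Burkholder's function and It\^o's formula. Only textbook results are used. The proof improves the constants and also gives the characterization by Lorentz norms.
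\end{abstract}
\maketitle

\section{Introduction}

A Banach space $V$ has the UMD property if for one, and then for each, $p\in(1,\infty)$ there is a finite $\beta$ such that
\begin{equation}\label{eq:UMD}
\E\Bigl\|\sum_{k=1}^m\eps_kd_k\Bigr\|^p\le\beta^p\,\E\Bigl\|\sum_{k=1}^m d_k\Bigr\|^p
\end{equation}
for all martingale difference sequences $(d_k)_{k=1}^m$ in $L^p(\Omega;V)$ and all signs $\eps_k=\pm1$. We write $\beta_{p,V}$ for the least such $\beta$ and refer to \cite{HNVW} for background.

In UMD spaces tangent martingales have comparable moments; see \cite{McC} for discrete time and \cite{Yar20} for continuous time. Bod\'o and Yaroslavtsev \cite[Theorem 4]{BY} found a counterpart that needs no moments. For any fixed $p>0$, they showed that $V$ is UMD if and only if
\begin{equation}\label{eq:tail}
\P(N^*>t)\le\widetilde C_{p,V}\Bigl(\frac{s^p}{t^p}+\P(M^*>s)\Bigr),\qquad s,t>0,
\end{equation}
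for all tangent conditionally symmetric $V$-valued processes $M$ and $N$. Scalar and Hilbert space versions of \eqref{eq:tail} go back to \cite{dlP,KW}.

In \cite{BY}, \eqref{eq:tail} is deduced from a continuous-time good-$\lambda$ inequality adapted from \cite{Yar20} and a lemma of \cite{Yar20} comparing the largest jumps of $M$ and $N$. The good-$\lambda$ inequality rests in turn on the moment inequalities of \cite{Yar20}. These are proved by splitting each martingale into three parts, one of which is reduced to Poisson random measures by approximation and time change. The converse is obtained by analogy with an argument in \cite{Bur81}.

The aim of this note is a simpler proof, which relies on none of these results. First, we show that one application of Markov's inequality, after stopping both processes and deleting at most one jump from each, reduces \eqref{eq:tail} to a moment inequality for bounded martingales. The converse is a short computation with finite Paley-Walsh martingales, given in full. A reader who takes the moment inequality for granted, as is done in \cite{BY}, can skip Section \ref{sec:moment}.

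Second, we prove that moment inequality in about a page. If $U$ is Burkholder's function, then
\[
\inf_{w}\bigl(\beta^pU(x,w)+U(w,y)\bigr)
\]
does not increase in mean when $x$ and $y$ receive bounded centred increments with the same law, however these are coupled. In finite dimensions It\^o's formula then handles the continuous part and all jumps together, and the general case follows by passing to quotients.

Finally, the same stopping argument yields the Lorentz norm characterization \cite[Theorem 13]{BY} in a few lines. The origins of the individual devices are indicated where they are used.

\section{Tangent conditionally symmetric processes}\label{sec:prelim}

We use the definitions of \cite{BY}. The space $V\neq\{0\}$ is regarded as a real Banach space. Filtrations satisfy the usual conditions, and constants may not depend on the filtered probability space. Processes are adapted, strongly measurable, c\`adl\`ag, and start at $0$. We put $M^*_T:=\sup_{r\le T}\|M_r\|$ and $M^*:=\sup_{r\geq 0}\|M_r\|$, and write $M^\tau$ for $M$ stopped at $\tau$.

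Suppose that a local martingale $M$ is the sum of a continuous local martingale $M^c$ and a purely discontinuous one. Its \emph{local characteristics} are the covariations $[\langle M^c,x^*\rangle,\langle M^c,y^*\rangle]$, $x^*,y^*\in V^*$, and the compensator $\nu^M$ of its jump measure $\mu^M$ on $\mathbb R_+\times(V\setminus\{0\})$. Two such local martingales are \emph{tangent} if they have the same local characteristics. We call $M$ \emph{conditionally symmetric} if $\nu^M$ is invariant under $x\mapsto-x$.

More generally, $M$ is a \emph{conditionally symmetric process} if there is a continuous local martingale $M^c$ such that the processes
\[
M^n_r:=M^c_r+\sum_{u\le r}\Delta M_u\one_{1/n\le\|\Delta M_u\|\le n},\qquad n\ge1,
\]
are conditionally symmetric local martingales and $(M^n-M)^*_T\to0$ in probability for each $T$. Two such processes $M$ and $N$ are \emph{tangent} if $M^n$ is tangent to $N^n$ for every $n$.

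The basic example is the following. Let $\rho_1,\dots,\rho_m$ be independent Rademacher variables, let $\phi_k$ be a $V$-valued function of $\rho_1,\dots,\rho_{k-1}$, and fix signs $\eps_k$. Put
\[
d_k:=\rho_k\phi_k,\qquad f_k:=\sum_{j=1}^kd_j,\qquad g_k:=\sum_{j=1}^k\eps_jd_j.
\]
We call $(f,g)$ a \emph{Paley-Walsh pair}. Given the past, both $d_k$ and $\eps_kd_k$ are uniform on $\{\pm\phi_k\}$. Hence $f$ and $g$, viewed as step processes jumping at integer times, are tangent and conditionally symmetric.

For $p>0$ let $C_{p,V}\in[1,\infty]$ be the least constant $C$ such that
\begin{equation}\label{eq:moment}
\E(N^*)^p\le C^p\,\E(M^*)^p
\end{equation}
for all tangent conditionally symmetric martingales. Let $c_{p,V}$ be the least constant when $M$ and $N$ are also required to be uniformly bounded. Clearly $c_{p,V}\le C_{p,V}$. We do not assume that either constant is finite.

We need three standard facts about UMD spaces. Here $1<p<\infty$.
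\begin{itemize}
\item[(A)] If $E$ is a quotient of $V$, then $\beta_{p,E}\le\beta_{p,V}$ \cite[Section 4.2]{HNVW}.
\item[(B)] (Burkholder; see \cite[Theorem 4.5.6]{HNVW}.) If $\beta_{p,E}\le\beta<\infty$, there is $U:E\times E\to\mathbb R$ such that, for all $x,y\in E$, one has $U(x,y)\ge\|y\|^p-\beta^p\|x\|^p$ and both maps $h\mapsto U(x+h,y\pm h)$ are concave. If $\dim E<\infty$, then $U$ is continuous, being separately concave in $x+y$ and $x-y$ \cite[Theorem 10.7]{Roc}.
\item[(C)] (Maurey; see \cite[Theorem 4.2.5]{HNVW}.) If \eqref{eq:UMD} holds, with one constant $\beta$, for all Paley-Walsh pairs, then $V$ is UMD.
\end{itemize}

\section{Moment inequalities for bounded martingales}\label{sec:moment}

We begin with the special function. Averaging over the exchange of two independent copies, and comparing two tangent sequences through a third one, are familiar from discrete decoupling \cite{McC,MS}. The infimum below builds the third sequence into the function, so that no decoupled process has to be constructed. Special functions for tangent sequences in Hilbert spaces appear in \cite{Os}.

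\begin{lemma}\label{lem:W}
Let $E$ be a finite-dimensional Banach space, $1<p<\infty$, and $\beta\ge\beta_{p,E}$. There is a smooth $W:E\times E\to\mathbb R$ such that for all $x,y\in E$
\begin{gather}
W(x,y)\ge\|y\|^p-\beta^{2p}(\|x\|+1)^p,\label{eq:major}\\
\E W(x+\xi,y+\eta)\le W(x,y)\label{eq:mean}
\end{gather}
whenever $\xi$ and $\eta$ are bounded centred $E$-valued random variables with the same law. Their joint law is arbitrary.
\end{lemma}

\begin{proof}
Take $U$ from (B). If $\xi$ and $\eta$ are in addition independent, then they are exchangeable. Concavity in the directions $(h,-h)$, and then Jensen's inequality in the directions $(h,h)$, give
\begin{align*}
\E U(x+\xi,y+\eta)&=\tfrac12\E\bigl[U(x+\xi,y+\eta)+U(x+\eta,y+\xi)\bigr]\\
&\le\E U\bigl(x+\tfrac{\xi+\eta}2,\,y+\tfrac{\xi+\eta}2\bigr)\le U(x,y).
\end{align*}
Put $W_0(x,y):=\inf_{w\in E}\bigl(\beta^pU(x,w)+U(w,y)\bigr)$. This function is upper semicontinuous. It is locally bounded because
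\[
\|y\|^p-\beta^{2p}\|x\|^p\le W_0(x,y)\le\beta^pU(x,0)+U(0,y).
\]
For a general pair $(\xi,\eta)$ let $\zeta$ be a copy of $\xi$ independent of $(\xi,\eta)$. By the independent case, for every $w\in E$,
\begin{align*}
\E W_0(x+\xi,y+\eta)&\le\beta^p\,\E U(x+\xi,w+\zeta)+\E U(w+\zeta,y+\eta)\\
&\le\beta^pU(x,w)+U(w,y).
\end{align*}
So $W_0$ satisfies \eqref{eq:mean}. Let $W$ be the convolution of $W_0$ with a smooth even probability density supported in $\{\|x\|\vee\|y\|\le1\}$. Then \eqref{eq:mean} holds by Fubini's theorem, and \eqref{eq:major} follows from the lower bound for $W_0$ and the convexity of $\|y\|^p$.
\end{proof}

The next bound is known from \cite[Corollary 3.33]{Yar20}. Our proof follows the usual scheme of applying It\^o's formula to a special function in finite dimensions, which is used for UMD spaces in \cite{Yar19}.

\begin{proposition}\label{prop:moment}
If $V$ is UMD and $1<p<\infty$, then $c_{p,V}\le\frac p{p-1}\beta_{p,V}^2$.
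\end{proposition}

\begin{proof}
Let $M$ and $N$ be bounded tangent conditionally symmetric martingales, and put $\beta:=\beta_{p,V}$. By Doob's inequality it suffices to prove that
\begin{equation}\label{eq:terminal}
\E\|N_T\|^p\le\beta^{2p}\,\E\|M_T\|^p,\qquad T>0.
\end{equation}

\emph{Step 1: reduction to finite dimensions.} Choose unit functionals $x_1^*,x_2^*,\ldots$ that norm a separable subspace containing $N_T$ a.s. Let $Q_n$ be the quotient map from $V$ onto $V/\bigcap_{k\le n}\ker x_k^*$. Then $\|Q_nM_T\|\le\|M_T\|$ and $\|Q_nN_T\|\uparrow\|N_T\|$ a.s. The characteristics of $Q_nM$ and $Q_nN$ are the images under $Q_n$ of those of $M$ and $N$, so these martingales are tangent and conditionally symmetric. By (A) we may therefore assume that $M$ and $N$ take values in a finite-dimensional space $E$ with $\beta_{p,E}\le\beta$.

\emph{Step 2: It\^o's formula.} Fix a basis of $E$, take $W$ from Lemma \ref{lem:W}, and put
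\[
Z:=(M,N),\qquad R(z,h):=W(z+h)-W(z)-W'(z)h.
\]
By \cite[Proposition II.2.9]{JS} there are a predictable increasing process $A$, predictable nonnegative definite matrices $a_r$, and a predictable kernel $K_r$ such that the covariation matrix of $Z^c$ is $\int_0^\cdot a_r\ud A_r$ and $\nu^Z(\mathrm dr,\mathrm dh)=K_r(\mathrm dh)\ud A_r$. As $Z$ is bounded, its quadratic variation is integrable and $|R(Z_{r-},\Delta Z_r)|\lesssim\|\Delta Z_r\|^2$. So we may take expectations in It\^o's formula and compensate the jumps:
\begin{equation}\label{eq:ito}
\E W(Z_T)-W(0)=\E\int_0^T\Bigl(\tfrac12\operatorname{tr}\bigl(a_rW''(Z_{r-})\bigr)+\int R(Z_{r-},h)\,K_r(\mathrm dh)\Bigr)\ud A_r.
\end{equation}

\emph{Step 3: both terms are nonpositive.} Call a measure $\kappa$ on $E\times E$ \emph{balanced} if $\int\|h\|^2\ud\kappa<\infty$ and its two marginals are equal and symmetric on $E\setminus\{0\}$. By tangency, conditional symmetry and uniqueness of disintegration, almost surely and for $\mathrm dA$-almost every $r$, both $K_r$ and the Gaussian law $\mathcal N(0,a_r)$ are balanced. Since $Z$ is bounded, we may also assume that $K_r$ has bounded support.

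Let $\theta_k(x,y):=(x\one_{1/k\le\|x\|\le k},\,y\one_{1/k\le\|y\|\le k})$. We claim that every balanced $\kappa$ satisfies
\begin{equation}\label{eq:balanced}
\int R\bigl(z,\eps\theta_k(h)\bigr)\,\kappa(\mathrm dh)\le0,\qquad z\in E\times E,\quad \eps>0,\quad k\ge1.
\end{equation}
Only the set $\{\theta_k\ne0\}$ contributes, and it has finite measure. If this measure is positive, restrict $\kappa$ to the set and normalize it to a probability. The two components of $\eps\theta_k$ become bounded symmetric random variables. Their laws agree off the origin, hence everywhere. Thus \eqref{eq:balanced} follows from \eqref{eq:mean}.

For $\kappa=K_r$, take $\eps=1$ and let $k\to\infty$. Since $|R(z,\theta_k(h))|\lesssim\|h\|^2$ on bounded sets, dominated convergence gives $\int R(z,h)\,K_r(\mathrm dh)\le0$. For $\kappa=\mathcal N(0,a_r)$, divide by $\eps^2$, let $\eps\to0$, and then let $k\to\infty$. This gives $\operatorname{tr}(a_rW''(z))\le0$.

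Hence $\E W(Z_T)\le W(0)$ by \eqref{eq:ito}, and \eqref{eq:major} yields
\[
\E\|N_T\|^p\le\beta^{2p}\,\E(\|M_T\|+1)^p+W(0).
\]
Apply this to $(\lambda M,\lambda N)$, divide by $\lambda^p$, and let $\lambda\to\infty$ to obtain \eqref{eq:terminal}.
\end{proof}

\section{Tail inequalities}\label{sec:tail}

We now pass from moments to tails. Stopping and truncation are the classical route to such estimates for tangent sequences, and the factor $2$ below has the same source as in the comparison of their maxima; see \cite{Hit,KW}. Conditional symmetry is used to discard large jumps, as in \cite{BY,Yar20}.

\begin{proposition}\label{prop:stop}
Let $V$ be a Banach space and $p>0$, and assume that $c_{p,V}<\infty$. Let $M$ and $N$ be tangent conditionally symmetric $V$-valued local martingales or processes. Then
\begin{equation}\label{eq:stop}
\P(N^*>t)\le\frac{c_{p,V}^p}{t^p}\,\E(M^*\wedge3s)^p+2\,\P(M^*>s),\qquad s,t>0.
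\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $M$ and $N$ are local martingales, and put $\nu:=\nu^M=\nu^N$. Let $B:=\{x\in V:\|x\|>2s\}$ and
\[
\tau:=\inf\{r\ge0:\ \|M_r\|>s\ \text{ or }\ \|N_r\|>t\ \text{ or }\ \Delta N_r\in B\}.
\]
Neither process has a jump in $B$ before time $\tau$. So for $X\in\{M,N\}$ the variable $\mu^X((0,\tau]\times B)$ is the indicator of the event $D_X:=\{\tau<\infty,\ \Delta X_\tau\in B\}$. Since $(0,\tau]$ is predictable,
\begin{equation}\label{eq:jump}
\P(D_N)=\E\,\nu((0,\tau]\times B)=\P(D_M)\le\P(M^*>s).
\end{equation}

Delete this last jump by setting
\[
\widehat X:=X^\tau-\one_{D_X}\Delta X_\tau\one_{[\tau,\infty)}=X^\tau-\int_{(0,\,\cdot\wedge\tau]\times B}x\ud\mu^X,\qquad X\in\{M,N\}.
\]
The integral has locally integrable variation, because the running supremum of a local martingale is locally integrable. Its compensator vanishes by the symmetry of $\nu$, so it is a purely discontinuous local martingale. Thus $\widehat X$ is a local martingale with continuous part $(X^c)^\tau$ and jump compensator $\one_{(0,\tau]\times(V\setminus B)}\,\nu$. Moreover, $\widehat X=X$ before $\tau$, and from $\tau$ on it equals $X_{\tau-}$ on $D_X$ and $X_\tau$ off $D_X$. Hence
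\[
\widehat M^*\le M^*\wedge3s,\qquad\widehat N^*\le t+2s.
\]
So $\widehat M$ and $\widehat N$ are bounded tangent conditionally symmetric martingales.

On $\{N^*>t,\ M^*\le s\}\setminus D_N$ we have $\tau=\inf\{r:\|N_r\|>t\}<\infty$, since jumps in $B$ do not accumulate. There $\|\widehat N_\tau\|=\|N_\tau\|\ge t$ by right continuity. Therefore
\[
\P(N^*>t)\le\P(\widehat N^*\ge t)+\P(D_N)+\P(M^*>s).
\]
Now \eqref{eq:stop} follows from Markov's inequality, the definition of $c_{p,V}$, and \eqref{eq:jump}.

For general processes, apply this case to $(M^n)^T$ and $(N^n)^T$ with some $s'>s$ in place of $s$. Their maximal functions converge in probability to $M_T^*$ and $N^*_T$, so
\[
\P(N_T^*>t)\le\liminf_{n\to\infty}\P\bigl((N^n)^*_T>t\bigr)\le\frac{c_{p,V}^p}{t^p}\,\E(M^*\wedge3s')^p+2\,\P(M^*>s).
\]
Let $T\to\infty$ and $s'\downarrow s$.
\end{proof}

For the converse a single pair of levels $s,t$ is enough. The argument is the standard discrete good-$\lambda$ extrapolation; compare \cite{Bur81,CV}.

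\begin{lemma}\label{lem:PW}
Let $V$ be a Banach space. Suppose that for some $\delta\in(0,\frac12]$ every Paley-Walsh pair with $f^*\le4\delta$ satisfies $\P(g^*>1)\le\frac1{18}$. Then $V$ is UMD.
\end{lemma}

\begin{proof}
Let $(f,g)$ be any Paley-Walsh pair, of length $m$, and let $\lambda>0$. Put $\sigma:=\inf\{k:\|g_k\|>\lambda\}$, and let $v_k$ be the indicator of
\[
\{\sigma<k\}\cap\{\|f_{j-1}\|\le\delta\lambda\text{ and }\|d_j\|\le2\delta\lambda\text{ for all }1\le j\le k\}.
\]
As $\|d_j\|=\|\phi_j\|$, this is a function of $\rho_1,\dots,\rho_{k-1}$. Let $F_k:=\sum_{j\le k}v_jd_j$ and $G_k:=\sum_{j\le k}\eps_jv_jd_j$. If $v_k=1$, then $F_k=f_{k-1}+d_k-f_\sigma$, and otherwise $F_k=F_{k-1}$. Hence $F^*\le4\delta\lambda$. Once we fix values of $\rho_1,\dots,\rho_j$ for which $\sigma=j$, the pair $(F/\lambda,G/\lambda)$ is a Paley-Walsh pair in the remaining variables. So the hypothesis gives
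\[
\P(G^*>\lambda)\le\tfrac1{18}\P(\sigma<\infty)=\tfrac1{18}\P(g^*>\lambda).
\]
On $\{g^*>3\lambda,\ f^*\le\delta\lambda\}$ we have $\|d_k\|\le2\delta\lambda\le\lambda$ for all $k$. There $\|g_\sigma\|\le2\lambda$ and $G=g-g^\sigma$, whence $G^*>\lambda$. Consequently
\[
\P(g^*>3\lambda)\le\tfrac1{18}\P(g^*>\lambda)+\P(f^*>\delta\lambda).
\]
Integrating against $2\lambda\ud\lambda$ gives $\frac19\E(g^*)^2\le\frac1{18}\E(g^*)^2+\delta^{-2}\E(f^*)^2$, where all terms are finite. By Doob's inequality, $\E\|g_m\|^2\le72\,\delta^{-2}\,\E\|f_m\|^2$. Now apply (C).
\end{proof}

We can now prove \cite[Theorem 4]{BY}, with a smaller constant.

\begin{theorem}\label{thm:main}
Fix a Banach space $V$ and $p>0$. The space $V$ is UMD if and only if \eqref{eq:tail} holds, with a finite constant $\widetilde C_{p,V}$, for all tangent conditionally symmetric $V$-valued processes $M$ and $N$. In that case the least such constant satisfies
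\[
\widetilde C_{p,V}\le\max\{2,\,3^pC_{p,V}^p\}\le8^{p\vee1}C_{p,V}^p.
\]
\end{theorem}

\begin{proof}
\emph{The ``only if'' part.} Proposition \ref{prop:stop} gives
\begin{equation}\label{eq:final}
\P(N^*>t)\le(3c_{p,V})^p\,\frac{s^p}{t^p}+2\,\P(M^*>s),
\end{equation}
which is trivially true if $c_{p,V}=\infty$. Since $c_{p,V}\le C_{p,V}$ and $C_{p,V}\ge1$, this proves the stated bounds for every $p>0$. For $p>1$ the constant in \eqref{eq:final} is finite by Proposition \ref{prop:moment}. For $p\le1$ the finite constant $9c_{2,V}^2\vee2$ works in \eqref{eq:tail}: if $s\le t$, then $(s/t)^2\le(s/t)^p$, and if $s>t$, then the right-hand side exceeds $1$.

\emph{The ``if'' part.} Choose $\delta\in(0,\frac12]$ with $\widetilde C_{p,V}(4\delta)^p\le\frac1{18}$. Then \eqref{eq:tail} with $s=4\delta$ and $t=1$ implies the hypothesis of Lemma \ref{lem:PW}.
\end{proof}

\begin{remark}
As in \cite{BY}, the ``if'' part needs \eqref{eq:tail} only for Paley-Walsh pairs. It also suffices to assume \eqref{eq:tail} only for continuous, or only for purely discontinuous quasi-left continuous, tangent conditionally symmetric martingales. To see this we use the embeddings from \cite{BY}. Let $X$ be a Brownian motion or a difference of two independent standard Poisson processes. Put $\tau_0:=0$, $\tau_k:=\inf\{r>\tau_{k-1}:|X_r-X_{\tau_{k-1}}|=1\}$, and $\rho_k:=X_{\tau_k}-X_{\tau_{k-1}}$. Since $X$ is a symmetric L\'evy process, the $\rho_k$ are independent Rademacher variables, and
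\[
M:=\sum_{k=1}^m\phi_k(X^{\tau_k}-X^{\tau_{k-1}}),\qquad N:=\sum_{k=1}^m\eps_k\phi_k(X^{\tau_k}-X^{\tau_{k-1}})
\]
are tangent and conditionally symmetric. As $M^*\le3f^*$ and $N^*\ge g^*$, Lemma \ref{lem:PW} applies once $\widetilde C_{p,V}(12\delta)^p\le\frac1{18}$.
\end{remark}

\section{Lorentz norm inequalities}

The truncated moment in \eqref{eq:stop} also leads directly to \cite[Theorem 13]{BY}. For $p\in(0,\infty)$, $q\in(0,\infty]$ and a random variable $X\ge0$, let $\|X\|_{p,q}$ be the quasi-norm of $t\mapsto t\,\P(X>t)^{1/p}$ in $L^q((0,\infty),\mathrm dt/t)$. We have
\begin{equation}\label{eq:embed}
\|X\|_{p',q'}\lesssim\|X\|_{p,q}\qquad\text{if $p'=p$ and $q'\ge q$, or if $p'<p$.}
\end{equation}
The first case is \cite[Proposition 1.4.10]{Gra}. The second follows from the first and the bound $\P(X>t)\le1\wedge(\|X\|_{p,\infty}/t)^p$. In this section implicit constants depend only on the exponents and on $V$.

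\begin{theorem}\label{thm:lorentz}
Let $p,p'\in(0,\infty)$ and $q,q'\in(0,\infty]$ be as in \eqref{eq:embed}. A Banach space $V$ is UMD if and only if $\|N^*\|_{p',q'}\lesssim\|M^*\|_{p,q}$ for all tangent conditionally symmetric $V$-valued processes $M$ and $N$.
\end{theorem}

\begin{proof}
\emph{The ``only if'' part.} Put $u:=p+1$, so that $c_{u,V}<\infty$ by Proposition \ref{prop:moment}. Use \eqref{eq:stop} with exponent $u$ and $s=t/3$. Since $(b\wedge1)^u\le\sum_{k\ge1}3^{-(k-1)u}\one_{b>3^{-k}}$ for $b\geq 0$, we get
\[
t^p\,\P(N^*>t)\lesssim\sum_{k\ge1}3^{-k}\,(3^{-k}t)^p\,\P(M^*>3^{-k}t).
\]
The quasi-norm of $L^{q/p}(\mathrm dt/t)$ is dilation invariant, and its power of order $\gamma:=1\wedge(q/p)$ is subadditive. Hence
\[
\|N^*\|_{p,q}^{p\gamma}\lesssim\sum_{k\ge1}3^{-k\gamma}\|M^*\|_{p,q}^{p\gamma}\lesssim\|M^*\|_{p,q}^{p\gamma},
\]
and \eqref{eq:embed} gives the claim.

\emph{The ``if'' part.} If a Paley-Walsh pair satisfies $f^*\le4\delta$, then
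\[
\P(g^*>1)^{1/p'}\lesssim\|g^*\|_{p',q'}\lesssim\|f^*\|_{p,q}\lesssim\delta.
\]
So Lemma \ref{lem:PW} applies for small $\delta$.
\end{proof}

\begin{remark}
The ``only if'' part uses only \eqref{eq:stop}, so it also applies to tangent conditionally symmetric martingales. Taking $q=p$, we recover the fact from \cite{Yar20} that in a UMD space the constant $C_{p,V}$ in \eqref{eq:moment} is finite for every $p>0$.
\end{remark}

\end{document}
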